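# Relaxation of the Primal-Dual Formulation for Diffusion Coefficients Bounded Only from Below

Claude

*Autonomous unpublished manuscript*

**Abstract:** The primal-dual formulation of Chavent, Kunisch and Roberts is considered for the estimation of $a\in L^\infty$ in $-\operatorname{div}(a\nabla u)=f$, $u\in H^1_0$, with one source $f\in L^2$, when only a lower bound $a\ge\nu>0$ is imposed. The coefficient and the flux are eliminated, and the relaxation of the remaining penalty on the state is computed in closed form. It is an integral over level sets in dimension $n\ge3$, and over individual level curves in a simply connected plane domain. The weak and strong closures of the set of attainable states are shown to coincide. For $n\ge3$ they consist exactly of the functions satisfying Talenti's flux inequality. For $n=3$, data which violate that inequality on one regular closed component of a level set can be fitted within a small $\delta$ in $H^1_0$ only if $\sup a\ge\exp(c/\delta^2)$. An example attains this order.

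**Key-words:** parameter estimation, Fenchel duality, relaxation, attainable data, level sets

## 1 Introduction

In this paper we determine what an elliptic equation still says about its solution when the diffusion coefficient is unknown and has no prescribed upper bound.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz domain, simply connected if $n=2$. Fix $f\in L^2(\Omega)$ and $\nu>0$, and put
$$X=H^1_0(\Omega),\qquad C=\{a\in L^\infty(\Omega): a\ge\nu\}.$$
For $a\in C$ let $u(a)\in X$ solve $-\operatorname{div}(a\nabla u)=f$. The functions $u(a)$ are called *attainable*. To estimate $a$ from a measurement $z$ of $Bu$, where $B\in\mathcal L(X,Z)$ and $Z$ is a Hilbert space, Chavent, Kunisch and Roberts [11, Example 2.1] proposed the problem
$$\inf\Big\{\tfrac12|z-Bu|_Z^2+\tfrac1\varepsilon J(a,u,q)\Big\}\quad\text{over }(a,u,q)\in C\times X\times L^2(\Omega)^n,\ \operatorname{div}q=f.\tag{$\mathcal P_\varepsilon$}$$
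Here $\varepsilon>0$, and $J$ is the total energy
$$J(a,u,q)=\frac12\int_\Omega a|\nabla u|^2-\int_\Omega fu+\frac12\int_\Omega\frac{|q|^2}{a}.$$
Their analysis adds an upper bound on $a$ and a regularization term, and their splitting algorithms are studied for attainable data.

Since the state is an independent variable in $(\mathcal P_\varepsilon)$, one can minimize over the other two variables first. The method then becomes a smoothing of the data with the penalty
$$G(u)=\inf\{J(a,u,q):a\in C,\ \operatorname{div}q=f\}.$$
We ask what this penalty measures, and which data can be fitted at arbitrarily small cost.

One restriction is classical. Testing the equation with truncations of $u=u(a)$ gives
$$\nu\int_{\{u=t\}}|\nabla u|\,d\mathcal H^{n-1}\le\int_{\{u>t\}}f\qquad\text{for a.e. }t>0,\tag{1.1}$$
and the same inequality for $(-u,-f)$. This is the starting point of Talenti's comparison theorem [14]. We prove a converse: for $n\ge3$, every $u\in X$ satisfying these inequalities is a strong $H^1_0$ limit of attainable states. In the plane the necessary and sufficient condition is one such inequality for each closed level curve. Both statements follow from an explicit formula, valid on all of $X$, for the relaxation of $G$.

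The closest earlier results concern limits of the energies $\int a|\nabla u|^2$. For $n\ge3$, Camar-Eddine and Seppecher [10] characterized their Mosco limits in $L^2$ in terms of Dirichlet forms, nonlocal ones included. Briane and Casado-Díaz [8] showed that equicoercive sequences in the plane have no nonlocal limits. The distinction between the dimensions and the mechanism of thin conducting wires are thus known; see also [2], where high contrast is used to create critical points. Those results do not give a test for an individual function, nor strong approximation of its gradient, nor the value of the penalty. Exact realizability of a gradient field, without a source or a prescribed lower bound, is studied through gradient flows in [7, 9]. Kohn and Vogelius [12] relaxed a functional of the same type as $J$ for boundary measurements, keeping the flux as a variable.

In §2 the coefficient and the flux are eliminated. The relaxation is computed in §3 for $n\ge3$ and in §4 for $n=2$. Consequences for the estimation problem are drawn in §5, and the effect of an upper bound is estimated in §6.

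## 2 Elimination of the coefficient and the flux

Functions are extended by zero outside $\Omega$, and $|u|_X=|\nabla u|_{L^2}$. We write
$$E_a(u)=\frac12\int_\Omega a|\nabla u|^2-\int_\Omega fu,\qquad E=E_\nu .$$
Fenchel duality [11, §2] gives
$$\min_{\operatorname{div}q=f}J(a,u,q)=E_a(u)-\min_XE_a=\frac12\int_\Omega a|\nabla(u-u(a))|^2.\tag{2.1}$$
The coefficient is removed by an exchange of minimum and maximum which is familiar from mass optimization [6].

**Proposition 2.1** *For every $u\in X$,*
$$G(u)=E(u)-\min_{K_0(u)}E,\qquad K_0(u)=\{w\in X:|\nabla w|\le|\nabla u|\ \text{a.e.}\}.$$

**Proof :** The set $C_\mu=\{a\in C:a\le\mu\}$ is convex and weak-$*$ compact. The expression $E_a(u)-E_a(w)$ is affine and weak-$*$ continuous in $a$, and concave and continuous in $w$. By the minimax theorem [13],
$$\min_{a\in C_\mu}\sup_{w\in X}\{E_a(u)-E_a(w)\}=E(u)-\min_{w\in X}\{E(w)+(\mu-\nu)P(w)\},$$
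where $P(w)=\frac12\int(|\nabla w|^2-|\nabla u|^2)_+$ is convex and continuous.

The last minimum is at most $\min_{K_0(u)}E\le0$. Its minimizers $w_\mu$ are therefore bounded, and $P(w_\mu)\to0$ as $\mu\to\infty$. Their weak cluster points lie in $K_0(u)$, so the minimum tends to $\min_{K_0(u)}E$. We conclude by (2.1). ∎

We call a functional $\Gamma$ *the relaxation* of $G$ if it has the following two properties.

- **(R1)** If $u_k\rightharpoonup u$ weakly in $X$, then $\liminf G(u_k)\ge\Gamma(u)$.
- **(R2)** Every $u\in X$ is the strong limit of a sequence with $G(u_k)\to\Gamma(u)$.

Our candidate is obtained by shrinking $K_0(u)$. Put
$$K(u)=\begin{cases}\{\phi\circ u:\ \phi:\mathbb R\to\mathbb R\text{ is 1-Lipschitz},\ \phi(0)=0\}&\text{if }n\ge3,\\ \{w\in X:\ \nabla w=\lambda\nabla u\text{ for a Borel function }|\lambda|\le1\}&\text{if }n=2.\end{cases}$$
If $u_k\to u$ strongly and $w_k\in K(u_k)$, then every weak cluster point of $(w_k)$ lies in $K(u)$. This follows from Ascoli's theorem for the $\phi_k$, or from weak-$*$ compactness for the $\lambda_k$. In particular $K(u)$ is weakly compact, and we may define
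$$\Gamma(u)=E(u)-\min_{K(u)}E.\tag{2.2}$$

Let $\overline G$ be the lower semicontinuous envelope of $G$ for the strong topology, and let
$$W(u)=\{w\in K_0(u):\overline G(u)\le E(u)-E(w)\}.$$

**Lemma 2.1**

*i) If $u_k\to u$ strongly and $w_k$ minimizes $E$ over $K_0(u_k)$, then $(w_k)$ is bounded and its weak cluster points lie in $W(u)$.*

*ii) If (R1) holds and $W(u)\cap K(u)\neq\emptyset$ for every $u\in C_c^\infty(\Omega)$, then (R2) holds.*

**Proof :** In i), boundedness is clear. Let $w_k\rightharpoonup w$ along a subsequence. Then $\int_A|\nabla w|\le\int_A|\nabla u|$ for every measurable set $A$, so $w\in K_0(u)$. By weak lower semicontinuity of $E$,
$$\overline G(u)\le\limsup\{E(u_k)-E(w_k)\}\le E(u)-E(w).$$

The same argument with $K$ in place of $K_0$ shows that $\Gamma$ is strongly upper semicontinuous. The hypothesis of ii) gives $\overline G\le\Gamma$ on a dense set. Since $\overline G$ is lower semicontinuous, this inequality extends to $X$. Together with (R1) it gives (R2). ∎

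Both explicit formulas involve the following function of $m\ge0$ and $F\in\mathbb R$:
$$g(m,F)=\max_{|\lambda|\le1}\Big\{\frac\nu2(1-\lambda^2)m-(1-\lambda)F\Big\}=\begin{cases}0&\text{if }F\ge\nu m,\\[2pt] \dfrac{(\nu m-F)^2}{2\nu m}&\text{if }|F|<\nu m,\\[6pt] -2F&\text{if }F\le-\nu m.\end{cases}$$
It vanishes exactly when $\nu m\le F$.

## 3 Relaxation in dimension $n\ge3$

For $u\in X$ put
$$m(t)=\int_{\{u=t\}}|\nabla u|\,d\mathcal H^{n-1},\qquad F(t)=\begin{cases}\int_{\{u>t\}}f&\text{if }t>0,\\ -\int_{\{u<t\}}f&\text{if }t<0.\end{cases}$$
The first integral is understood in the sense of the coarea formula. Thus $m$ is the density of the image of $|\nabla u|^2dx$ under $u$.

**Theorem 3.1** *Let $n\ge3$. Then $\Gamma$ is the relaxation of $G$, and*
$$\Gamma(u)=\int_{\mathbb R}g(m(t),F(t))\,dt\qquad\text{for every }u\in X.\tag{3.1}$$

**Proof :** For $w=\phi(u)\in K(u)$ we have $\int|\nabla w|^2=\int\phi'^2m\,dt$ and $\int fw=\int\phi'F\,dt$. Maximizing $E(u)-E(w)$ over $\phi'(t)\in[-1,1]$ for each $t$ gives (3.1).

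To prove (R1), fix such a $\phi$ and define $\psi$ by $\psi(0)=0$, $\psi'=(1-\phi'^2)^{1/2}$. By Proposition 2.1,
$$G(v)\ge E(v)-E(\phi(v))=\frac\nu2|\psi(v)|_X^2-\int_\Omega f\,(v-\phi(v))\qquad\text{for all }v\in X.$$
Composition with $\phi$ or $\psi$ preserves weak convergence in $X$. The right-hand side is therefore weakly sequentially lower semicontinuous. Taking the supremum over $\phi$ gives (R1).

We turn to (R2). Let $u\in C_c^\infty(\Omega)$. The elements of $W(u)$ are uniformly Lipschitz, and $W(u)$ is compact in $C(\overline\Omega)$. We claim that, for any distinct points $x_1,y_1,\dots,x_N,y_N$ of $\Omega$, some $w\in W(u)$ satisfies
$$|w(x_j)-w(y_j)|\le|u(x_j)-u(y_j)|,\qquad j=1,\dots,N.\tag{3.2}$$

Join $x_j$ to $y_j$ by pairwise disjoint smooth simple arcs $\sigma_j\subset\Omega$. On a neighborhood $O\subset\Omega$ of their union define a smooth function $p$ as follows. Near $\sigma_j$, it is an affine function of the arc length coordinate of the nearest point on a slight extension of $\sigma_j$, and it agrees with $u$ at $x_j$ and $y_j$. Then
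$$\int_{\sigma_j}|\nabla p|=|u(x_j)-u(y_j)|.$$

For small $r$, let $\chi_r$ be a smooth cutoff with $|\nabla\chi_r|\le2/r$, equal to $0$ within distance $r$ of the endpoints and to $1$ beyond distance $2r$. Put $v_r=u+\chi_r(p-u)$. Since $p-u$ vanishes at the endpoints, $\nabla v_r$ is bounded independently of $r$. Hence
$$\int_{\sigma_j}|\nabla v_r|\le|u(x_j)-u(y_j)|+cr,$$
with $c$ independent of $r$.

As $n\ge3$, the arcs have zero capacity. There are thus $\eta_k\in C_c^\infty(O)$, equal to $1$ near the arcs, with $\eta_k\to0$ in $X$. For fixed $r$, the smooth functions $u_k=u+\eta_k(v_r-u)$ converge strongly to $u$. If $w_k$ minimizes $E$ over $K_0(u_k)$, then
$$|w_k(x_j)-w_k(y_j)|\le\int_{\sigma_j}|\nabla u_k|\le|u(x_j)-u(y_j)|+cr.$$
Within distance $r$ of the endpoints we have $u_k=u$. There the $w_k$ are uniformly Lipschitz, so a weakly convergent subsequence converges at the endpoints. Lemma 2.1 i) gives an element of $W(u)$ satisfying (3.2) up to $cr$. Letting $r\to0$ proves the claim.

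Now take a sequence of pairs $(x_j,y_j)$, with all points distinct, which is dense in $\Omega\times\Omega$. By compactness some $w\in W(u)$ satisfies
$$|w(x)-w(y)|\le|u(x)-u(y)|\qquad\text{for all }x,y\in\overline\Omega.$$
Then $w=\phi(u)$ with $\phi$ 1-Lipschitz. Both functions vanish on $\partial\Omega$, so $\phi(0)=0$. Thus $w\in K(u)$, and Lemma 2.1 ii) applies. ∎

## 4 Relaxation in the plane

Arcs in the plane have positive capacity, so the preceding construction is not available. Instead, each component of a level set contributes its own term. Functions of $X$ need not be continuous, and we first make the notion of component precise.

Fix $u\in X$, represented by its Lebesgue values, which exist $\mathcal H^1$-a.e. For a.e. $t$ the set $\{u>t\}$ has finite perimeter. Let $L_t$ be its reduced boundary. Then $u=t$ holds $\mathcal H^1$-a.e. on $L_t$, and the coarea formula [4, Theorem 3.40] gives, for Borel $h\ge0$,
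$$\int h|\nabla u|\,dx=\int_{\mathbb R}dt\int_{L_t}h\,d\mathcal H^1 .\tag{4.1}$$

We use the following results of [3]; see Theorem 7 and Corollary 1 there. Up to an $\mathcal H^1$-null set, the reduced boundary of a bounded plane set of finite perimeter is a union of at most countably many rectifiable Jordan curves, whose lengths add up to the perimeter. Moreover, the interior $U_\gamma$ of a rectifiable Jordan curve $\gamma$ satisfies $|D1_{U_\gamma}|=\mathcal H^1|_\gamma$.

For a.e. $t\ne0$ we fix such a decomposition of $L_t$, using the complement of $\{u>t\}$ if $t<0$. Its curves are called the *contours* of level $t$. Integrals over curves are taken with respect to $\mathcal H^1$.

**Lemma 4.1** *Let $u_k\in C_c^\infty(\Omega)$ converge weakly to $u$ in $X$. There is a subsequence such that, for a.e. $t$, $u_k\to t$ uniformly on each contour of level $t$.*

**Proof :** The functions $h_k=\min(1,|u_k-u|)$ tend to zero in measure. Hence
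$$\int_\Omega h_k(1+|\nabla u_k|)|\nabla u|\le c\,|h_k\nabla u|_{L^2}\to0.$$
By (4.1), along a subsequence, $\int_{L_t}h_k(1+|\nabla u_k|)\to0$ for a.e. $t$. On a contour $\gamma$ of level $t$, the function $h_k$ agrees a.e. with the Lipschitz function $\tilde h_k=\min(1,|u_k-t|)$. Therefore
$$\max_\gamma\tilde h_k^2\le\frac1{\mathcal H^1(\gamma)}\int_\gamma h_k^2+2\int_\gamma h_k|\nabla u_k|\to0.\qquad∎$$

**Lemma 4.2** *Let $T$ be a set of levels of full measure. There is a countable family $\mathcal D$ of contours with levels in $T$ such that, for a.e. $t$:*

*i) no contour of level $t$ meets a member of $\mathcal D$;*

*ii) any two distinct contours of level $t$ lie on opposite sides of some member of $\mathcal D$.*

**Proof :** We first show, by the Courant–Lebesgue argument, that contours of different levels $t,t'$ are disjoint. Suppose that they share a point. Every small circle about this point meets both of them. For a.e. small radius $r$, the function $u$ is absolutely continuous on the circle. The circle also avoids the $\mathcal H^1$-null parts of the two contours on which $u$ differs from the level. The integral of $|\nabla u|^2$ over the circle is then at least $(t-t')^2/(2\pi r)$, which contradicts $\nabla u\in L^2$.

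Consequently, if two contours of different levels surround a common point, the interior of one is compactly contained in the interior of the other.

For $x\in\mathbb Q^2$, let $A_x$ be the set of areas $|U_\gamma|$ of the contours with level in $T$ which surround $x$. Each element of $A_x$ comes from only one level. Choose a countable dense subset of $A_x$, and for each of its elements place a corresponding contour in $\mathcal D$.

As for any subset of $\mathbb R$, all but countably many points of $A_x$ are accumulation points of $A_x$ from both sides. For every $x\in\mathbb Q^2$, discard the levels of the exceptional points. Discard also the levels of the members of $\mathcal D$. Only countably many levels of $T$ are lost, and i) holds for the others.

Let $\gamma$ be a contour of a remaining level, and take $x\in U_\gamma\cap\mathbb Q^2$. There are members of $\mathcal D$ surrounding $x$ whose interiors satisfy
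$$U_j^-\Subset U_\gamma\Subset U_j^+,\qquad|U_j^+\setminus U_j^-|\to0.$$
Suppose that a contour $\gamma'$ of the same level is not separated from $\gamma$ by any of them. Then $U_{\gamma'}\subset U_j^+$, and $U_{\gamma'}$ either contains $U_j^-$ or is disjoint from it. The second case is impossible for large $j$, because $|U_{\gamma'}|>0$. Hence $1_{U_{\gamma'}}=1_{U_\gamma}$ a.e., and $\gamma'=\gamma$. ∎

Enumerate $\mathcal D$ as $\gamma_1,\gamma_2,\dots$, with levels $t_1,t_2,\dots$. Let $\mathcal A_j$ be the finite partition of the plane generated by the interiors of $\gamma_1,\dots,\gamma_j$. For a.e. $t$, each contour $\gamma$ of level $t$ lies in one cell $V_j(\gamma)\in\mathcal A_j$, and $L_t\cap V_j(\gamma)$ decreases to $\gamma$ up to a null set. Thus
$$\int_\gamma h=\lim_{j\to\infty}\int_{L_t\cap V_j(\gamma)}h\qquad\text{for all }h\in L^1(L_t).\tag{4.2}$$

Let $\Lambda$ be the set of Borel functions $\lambda$ with values in $[-1,1]$ which, for a.e. $t$, are $\mathcal H^1$-a.e. equal to a constant $\lambda_\gamma$ on each contour $\gamma$ of level $t$. Put $e=\nabla u/|\nabla u|$. In part ii) below a divergence condition is restricted to individual level curves, an idea used for Lipschitz functions in [1].

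**Lemma 4.3**

*i) For each $\lambda\in\Lambda$ there is $w\in X$ with $\nabla w=\lambda\nabla u$. If $u_k\in C_c^\infty(\Omega)$ converges weakly to $u$, then*
$$\liminf G(u_k)\ge E(u)-E(w).\tag{4.3}$$

*ii) Conversely, if $w\in X$ and $\nabla w=\lambda\nabla u$ with $\lambda$ Borel and $|\lambda|\le1$, then $\lambda\in\Lambda$. Moreover, for a.e. $t$, each contour $\gamma$ of level $t$ has a sign $s_\gamma=\pm1$ such that*
$$e\,\mathcal H^1|_\gamma=s_\gamma D1_{U_\gamma}.\tag{4.4}$$

**Proof :** Take a sequence as in i); at least one exists by density. Pass to a subsequence which realizes the lower limit and satisfies Lemma 4.1. Apply Lemma 4.2, with $T$ the set of levels for which uniform convergence holds.

Suppose first that
$$\lambda=\sum_{V\in\mathcal A_j}1_V\,\ell_V(u),\tag{4.5}$$
where the $\ell_V:\mathbb R\to[-1,1]$ are continuous and vanish near $t_1,\dots,t_j$. Define $\lambda_k$ by the same formula with $u_k$ in place of $u$.

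For large $k$, the field $\lambda_k\nabla u_k$ vanishes near $\gamma_1,\dots,\gamma_j$. Away from these curves it is locally the gradient of a function of $u_k$. Hence it equals $\nabla w_k$ for some $w_k\in C^1(\mathbb R^2)$. It vanishes outside $\Omega$, whose exterior is connected, so we may take $w_k\in X$. Then $w_k\in K_0(u_k)$, and
$$G(u_k)\ge\frac\nu2\int_\Omega(1-\lambda_k^2)|\nabla u_k|^2-\int_\Omega f\,(u_k-w_k).$$
Since $\lambda_k\to\lambda$ boundedly in measure, we have weakly in $L^2$
$$\lambda_k\nabla u_k\rightharpoonup\lambda\nabla u,\qquad(1-\lambda_k^2)^{1/2}\nabla u_k\rightharpoonup(1-\lambda^2)^{1/2}\nabla u .$$
Thus $w_k\rightharpoonup w$ with $\nabla w=\lambda\nabla u$, and (4.3) follows.

For general $\lambda\in\Lambda$, let $\ell_V(t)$ be a Borel version of the mean of $\lambda$ over $L_t\cap V$, set to zero when this set is null. By (4.1) and (4.2), the resulting sums (4.5) tend to $\lambda$ in $L^1(|\nabla u|dx)$ as $j\to\infty$. The image of $|\nabla u|dx$ under $u$ is absolutely continuous. We can therefore replace the $\ell_V$, with arbitrarily small error, by continuous functions of the kind required above. Hence $\lambda\nabla u$ is a strong $L^2$ limit of fields for which i) has been proved, and i) passes to the limit.

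To prove ii), take $V\in\mathcal A_j$ and $\ell\in C_c^1(\mathbb R\setminus\{0,t_1,\dots,t_j\})$. For large $k$ the functions $1_V\ell(u_k)$ are of class $C^1$. Passing to the weak limit shows that $v=1_V\ell(u)$ belongs to $X$ and that $\nabla v=1_V\ell'(u)\nabla u$. For $\zeta\in C_c^\infty(\mathbb R^2)$ we obtain
$$0=\int\nabla^\perp w\cdot\nabla(\zeta v)=\int_{\mathbb R}\ell(t)\int_{L_t\cap V}\lambda\,e^\perp\cdot\nabla\zeta\;dt.$$
The inner integral thus vanishes for a.e. $t$. By separability, the exceptional set can be chosen independent of $V$ and $\zeta$.

By (4.2), the measure $\lambda e\,\mathcal H^1|_\gamma$ is then curl-free for each contour $\gamma$ of a.e. level. It is the gradient of a $BV_{\rm loc}$ function which is constant on each side of $\gamma$. Since $\gamma$ has zero area,
$$\lambda e\,\mathcal H^1|_\gamma=c_\gamma D1_{U_\gamma}$$
for a constant $c_\gamma$. The case $w=u$, $\lambda=1$ gives (4.4). In the general case it follows that $\lambda=c_\gamma s_\gamma$ a.e. on $\gamma$. ∎

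The sign $s_\gamma$ is $+1$ when $\nabla u$ points into $U_\gamma$, and $-1$ when it points out. Put
$$m_\gamma=\int_\gamma|\nabla u|,\qquad F_\gamma=s_\gamma\int_{U_\gamma}f .$$

**Theorem 4.1** *Let $n=2$ and let $\Omega$ be simply connected. Then $\Gamma$ is the relaxation of $G$, and*
$$\Gamma(u)=\int_{\mathbb R}\ \sum_{\gamma\text{ of level }t}g(m_\gamma,F_\gamma)\,dt\qquad\text{for every }u\in X.\tag{4.6}$$

**Proof :** As an infimum of continuous functions, $G$ is strongly upper semicontinuous. It therefore suffices to check (R1) for sequences in $C_c^\infty(\Omega)$. For these, Lemma 4.3 gives (4.3) for every $w\in K(u)$.

For (R2), let $u\in C_c^\infty(\Omega)$. Let $\theta_k(0)=0$, with $\theta_k'=0$ within distance $k^{-2}$ of $k^{-1}\mathbb Z$ and $\theta_k'=1$ elsewhere. By (4.1), $u_k=\theta_k(u)$ converges strongly to $u$. The minimizers $w_k$ of $E$ over $K_0(u_k)$ are uniformly Lipschitz. A subsequence converges uniformly to some $w\in W(u)$.

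Near a point where $\nabla u\ne0$, choose a rectangle in local coordinates $(u,y)$. On the lines $u\in k^{-1}\mathbb Z$, the function $w_k$ is independent of $y$. Hence $w$ is independent of $y$ throughout the rectangle. Thus $\nabla w$ is parallel to $\nabla u$, so $w\in K(u)$, and Lemma 2.1 ii) applies.

It remains to prove (4.6). Choose $q\in L^2$ with $\operatorname{div}q=f$ on a disc containing $\overline\Omega$. Apply (4.4) to mollifications of $q$. By (4.1), a subsequence of these converges in $L^1(L_t)$ for a.e. $t$, and so $F_\gamma=-\int_\gamma q\cdot e$. For $\lambda\in\Lambda$ and the corresponding $w$, we use $\int fw=-\int q\cdot\nabla w$ and (4.1) to find
$$E(u)-E(w)=\int_{\mathbb R}\sum_\gamma\Big\{\frac\nu2(1-\lambda_\gamma^2)m_\gamma-(1-\lambda_\gamma)F_\gamma\Big\}dt.$$
Each term is maximal when $\lambda_\gamma$ is the projection of $F_\gamma/(\nu m_\gamma)$ onto $[-1,1]$. By (4.2), $m_\gamma$ and $F_\gamma$, regarded as functions of $x\in\gamma$, are limits of Borel functions of the form $\sum_V1_V(x)h_V(u(x))$. The maximizing choice therefore defines an element of $\Lambda$. Lemma 4.3 now gives (4.6). ∎

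## 5 Attainable data and convergence as $\beta\to0$

We can now say which data the equation is able to fit.

**Theorem 5.1** *The set $\mathcal S=\{u(a):a\in C\}$ has the same closure in the strong and weak topologies of $X$. A function $u\in X$ belongs to this closure if and only if*

- *for $n\ge3$: $\ \nu m(t)\le F(t)$ for a.e. $t\in\mathbb R$;*
- *for $n=2$ and $\Omega$ simply connected: $\ \nu m_\gamma\le F_\gamma$ for every contour $\gamma$ of a.e. level.*

**Proof :** By (3.1) and (4.6), the stated conditions mean that $\Gamma(u)=0$. The set $\mathcal S$ is bounded, so its weak closure consists of weak limits of sequences. Since $G=0$ on $\mathcal S$, (R1) gives $\Gamma=0$ on that closure.

Conversely, let $\Gamma(u)=0$. By (R2) there are $u_k\to u$ with $G(u_k)\to0$. By (2.1),
$$\frac\nu2\operatorname{dist}_X(u_k,\mathcal S)^2\le G(u_k).$$
Hence $u$ lies in the strong closure. ∎

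For the estimation problem, the relaxation gives a formulation in the state alone:
$$\min\Big\{\tfrac12|z-Bu|_Z^2+\tfrac1\varepsilon\Gamma(u)\Big\}\quad\text{over }u\in X.\tag{$\overline{\mathcal P}_\varepsilon$}$$
In [11, §3] the coefficient is restricted to $C_\mu\cap Q$, where $Q$ is a Hilbert space compactly embedded in $L^\infty$, and the term $\frac\beta2|a-a^\sharp|_Q^2$ is added to the cost. We call this the regularized problem.

**Proposition 5.1** *Let $\varepsilon>0$, $B\in\mathcal L(X,Z)$ and $z\in Z$.*

*i) Problem $(\overline{\mathcal P}_\varepsilon)$ has a solution, and its value is the infimum of $(\mathcal P_\varepsilon)$. Its solutions are exactly the weak cluster points of the states along minimizing sequences of $(\mathcal P_\varepsilon)$.*

*ii) Suppose that $Q\supset C^\infty(\overline\Omega)$, $\beta_k\to0^+$ and $\mu_k\to\infty$. Then solutions of the corresponding regularized problems form a minimizing sequence of $(\mathcal P_\varepsilon)$.*

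**Proof :** Since $G\ge E$, the states of a minimizing sequence are bounded. By (R1), the relaxed cost of a weak cluster point is at most the infimum of $(\mathcal P_\varepsilon)$. By (R2), the relaxed cost of any $u$ is the limit of the costs of triples whose states converge to $u$. This proves i).

For fixed $(u,q)$, the energy $J$ is continuous under bounded a.e. convergence of $a$ in $C$. The infimum is therefore approached by triples with smooth $a$. Each such triple is admissible for large $k$, and its regularization term tends to zero. This proves ii). ∎

**Example 5.1 :** Let $n\ge3$. Suppose that $u\in X$ satisfies $\operatorname{div}q+b=f$ for some square integrable $q$ and $b$ with
$$-q\cdot\nabla u\ge\nu|\nabla u|^2,\qquad bu\ge0.$$
Testing with nondecreasing Lipschitz functions of $u$ which vanish at zero gives $\nu m\le F$. Hence $u\in\overline{\mathcal S}$. States produced in this way by anisotropic or nonlinear diffusion, with or without absorption, can thus be reproduced to any accuracy in $H^1_0$ by scalar linear diffusion.

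In particular, let $f\ge f_0>0$ and take $q=-\nu\nabla u$. Then every nonnegative $u\in X$ with $\nu|\Delta u|_{L^\infty}\le f_0$ lies in $\overline{\mathcal S}$, however many local minima it has.

**Example 5.2 :** Let $n=2$ and $f>0$. Since $g(m,F)\ge\max(0,-2F)$,
$$\Gamma(u)\ge2\int_{\mathbb R}\ \sum_{\gamma\text{ of level }t,\ s_\gamma=-1}\ \int_{U_\gamma}f\;dt .$$
Each nondegenerate interior local minimum of a smooth state therefore carries a positive penalty, bounded below independently of $\nu$.

## 6 Dependence on the upper bound

In three dimensions, inequalities for individual components of level sets do not survive in the closure. We show that violating one of them nevertheless requires very large coefficients. Put
$$d_\mu(z)=\inf_{a\in C_\mu}|u(a)-z|_X.$$

**Theorem 6.1** *Let $n=3$ and $z\in X$. Let $U\Subset\Omega$ be a domain with smooth connected boundary $\Sigma$. Suppose that $z$ is smooth near $\Sigma$, with $z=t$ and $\nabla z\ne0$ on $\Sigma$. Put $s=1$ if $\nabla z$ points into $U$, and $s=-1$ otherwise. If*
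$$\nu\int_\Sigma|\nabla z|\,d\mathcal H^2>s\int_Uf,\tag{6.1}$$
*then there is $c_1>0$ such that $d_\mu(z)^2\ge c_1/\log\mu$ for all large $\mu$.*

*On the ball of radius $2$ with $f=1$, there is a Lipschitz function $z$ satisfying these hypotheses for which also $d_\mu(z)^2\le c_2/\log\mu$ for all large $\mu$.*

**Proof :** For the lower bound we adapt the cutoff to the solution, a device of Bella and Schäffner [5, Lemma 1]. The letter $c$ denotes positive constants independent of $a$ and $\mu$.

Changing the signs of $z$ and $f$, we may assume $s=1$. For small $d>0$, a collar $N\subset U$ of $\Sigma$ is foliated by level surfaces $\Sigma_\tau=\partial U_\tau$ of $z$, with $t\le\tau\le t+5d$, all of which satisfy (6.1). Let $\psi$ be smooth and nondecreasing, equal to $0$ below $t+2d$ and to $1$ above $t+3d$. Define $\Psi$ to be $\psi(z)$ in $N$, $1$ in $U\setminus N$, and $0$ outside $U$. Then
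$$2\kappa:=\nu\int_N\psi'(z)|\nabla z|^2-\int_\Omega f\Psi=\int\psi'(\tau)\Big(\nu\int_{\Sigma_\tau}|\nabla z|-\int_{U_\tau}f\Big)d\tau>0.$$

Let $a\in C_\mu$, $u=u(a)$ and $|u-z|_X\le\delta$. Each of the intervals $(t,t+d)$ and $(t+4d,t+5d)$ contains a set of measure $d/2$ on which $|u-z|_{H^1(\Sigma_\tau)}\le c\delta$. For these $\tau$, the Moser–Trudinger inequality on the closed surfaces $\Sigma_\tau$ gives
$$\mathcal H^2\big(\Sigma_\tau\cap\{|u-z|>d\}\big)\le c\,e^{-1/(c\delta^2)}.\tag{6.2}$$
Let $\eta(t)=0$, and let $\eta'$ equal $2/d$ on the first set, $-2/d$ on the second, and $0$ elsewhere. Then $0\le\eta\le1$, $\eta=1$ on $[t+d,t+4d]$, and $\eta(t+5d)=0$.

We test the equation with
$$v=\Psi+1_N\,\eta(z)\,(\psi(u)-\psi(z)).$$
Its gradient vanishes outside $N$, and in $N$
$$\nabla v=\eta(z)\psi'(u)\nabla u+(\psi(u)-\psi(z))\,\eta'(z)\nabla z.$$
The last term is bounded, and it vanishes unless $|u-z|>d$. Using (6.2), the Cauchy–Schwarz inequality and $\int a|\nabla u|^2=\int fu\le c$, we obtain
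$$\nu\int_N\eta(z)\psi'(u)|\nabla u|^2-\int_\Omega fv\le c\sqrt\mu\,e^{-1/(c\delta^2)}.$$
As $\delta\to0$, the left-hand side tends to $2\kappa$, uniformly in $\eta$. It therefore exceeds $\kappa$ for $\delta\le\delta_0$, with $\delta_0$ independent of $\mu$. The lower bound follows.

For the example, let $\Omega=\{|x|<2\}$, $\omega=\{|x|<1\}$ and $f=1$. Put
$$z=0\ \text{ in }\omega,\qquad z=\frac1{6\nu}\Big(7-|x|^2-\frac6{|x|}\Big)\ \text{ in }\Omega\setminus\omega.$$
The sphere $\{|x|=r\}$ with $1<r<3^{1/3}$ has $s=-1$ and satisfies (6.1). Integration by parts gives
$$R(v):=\int_\Omega v-\nu\int_\Omega\nabla z\cdot\nabla v=\int_\omega v+\frac23\int_{\partial\omega}v\qquad\text{for }v\in X.$$

For small $\rho$ let $Y=\{x\in\Omega:x_1^2+x_2^2<\rho^2\}$. Take $a=\mu$ in $\omega\cup Y$ and $a=\nu$ elsewhere. Integration along vertical lines gives $|v|_{L^2(Y)}\le c|\nabla v|_{L^2(Y)}$. The volume of $Y\cap\omega$ is of order $\rho^2$, so the Poincaré and trace inequalities in $\omega$ yield
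$$|R(v)|\le c\rho^{-1}|\nabla v|_{L^2(\omega\cup Y)}.$$
Since $R(z)=0$,
$$E_a(v)-E(z)=\frac\nu2|v-z|_X^2-R(v)+\frac{\mu-\nu}2\int_{\omega\cup Y}|\nabla v|^2\ \ge\ \frac\nu2|v-z|_X^2-\frac c{(\mu-\nu)\rho^2}.$$

Let $\chi$ be the logarithmic cutoff which equals $1$ on $Y$ and vanishes beyond distance $\sqrt\rho$ from the axis. The function $v=(1-\chi)z$ vanishes on $\omega\cup Y$, and so
$$E_a(v)-E(z)=\frac\nu2|\chi z|_X^2\le\frac c{|\log\rho|}.$$
As $u(a)$ minimizes $E_a$, it follows that
$$|u(a)-z|_X^2\le\frac c{|\log\rho|}+\frac c{(\mu-\nu)\rho^2}.$$
The choice $\rho=\mu^{-1/4}$ completes the proof. ∎

**Remark 6.1** Take $Z=X$ and let $B$ be the identity. By (2.1), the value of $(\mathcal P_\varepsilon)$ restricted to $C_\mu$ lies between $\frac{\nu}{2(\nu+\varepsilon)}d_\mu(z)^2$ and $\frac12d_\mu(z)^2$. For the data of the example, this value is therefore of exact order $1/\log\mu$ for every fixed $\varepsilon$. Without the upper bound the infimum is zero and is not attained.

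## References

[1] G. Alberti, S. Bianchini and G. Crippa, *A uniqueness result for the continuity equation in two dimensions*, J. Eur. Math. Soc., 16 (2014), pp. 201–234.

[2] G. S. Alberti, G. Bal and M. Di Cristo, *Critical points for elliptic equations with prescribed boundary conditions*, Arch. Ration. Mech. Anal., 226 (2017), pp. 117–141.

[3] L. Ambrosio, V. Caselles, S. Masnou and J.-M. Morel, *Connected components of sets of finite perimeter and applications to image processing*, J. Eur. Math. Soc., 3 (2001), pp. 39–92.

[4] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[5] P. Bella and M. Schäffner, *Local boundedness and Harnack inequality for solutions of linear nonuniformly elliptic equations*, Comm. Pure Appl. Math., 74 (2021), pp. 453–477.

[6] G. Bouchitté and G. Buttazzo, *Characterization of optimal shapes and masses through Monge–Kantorovich equation*, J. Eur. Math. Soc., 3 (2001), pp. 139–168.

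[7] M. Briane, *Reconstruction of isotropic conductivities from non smooth electric fields*, arXiv:1802.04857, 2018.

[8] M. Briane and J. Casado-Díaz, *Asymptotic behaviour of equicoercive diffusion energies in dimension two*, Calc. Var. Partial Differential Equations, 29 (2007), pp. 455–479.

[9] M. Briane, G. W. Milton and A. Treibergs, *Which electric fields are realizable in conducting materials?*, ESAIM Math. Model. Numer. Anal., 48 (2014), pp. 307–323.

[10] M. Camar-Eddine and P. Seppecher, *Closure of the set of diffusion functionals with respect to the Mosco-convergence*, Math. Models Methods Appl. Sci., 12 (2002), pp. 1153–1176.

[11] G. Chavent, K. Kunisch and J. E. Roberts, *Primal-Dual Formulations for Parameter Estimation Problems*, Research Report RR-2891, INRIA, 1996.

[12] R. V. Kohn and M. Vogelius, *Relaxation of a variational method for impedance computed tomography*, Comm. Pure Appl. Math., 40 (1987), pp. 745–777.

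[13] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958), pp. 171–176.

[14] G. Talenti, *Elliptic equations and rearrangements*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 3 (1976), pp. 697–718.
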